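\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\begin{document}

\begin{center}
{\LARGE\bf Limit laws of M-estimators with linear-tailed loss\\[2mm]
at the critical dimension $p\asymp\sqrt n$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent{\bf Abstract}\ \ We study M-estimation in a linear model with an arbitrary fixed design whose maximal leverage is $O(n^{-1/2})$, so that the dimension may be of exact order $\sqrt n$. The errors are i.i.d.\ with a positive $C^2$ density. The loss is convex, has linear tails, and is either differentiable or piecewise linear-quadratic. We prove that asymptotic normality is then decided by an arithmetic property of the loss: suitably centred contrasts are asymptotically normal for all such designs if and only if the score is not lattice-valued. Every contrast is the sum of the usual linear term, an explicit bias, and a remainder with a sharp bound proportional to the lattice span. For least absolute deviations with symmetric errors, an asymptotically unique minimizer and leverages at most $(c+o(1))n^{-1/2}$, we find all limit laws. They are exactly the convolutions of $N(0,1)$ with symmetric laws on $[-c,c]$. Under bounded eigenvalues and a minimal signal condition, the conclusions pass to the one-step SCAD estimator.

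\medskip\noindent{\bf Keywords:} M-estimation; Increasing dimension; Lattice distribution; Quantile regression; Oracle property

\noindent{\it AMS Classification}: 62F12, 62E20, 62J05.

\noindent\hrulefill

\section{Introduction}

Consider the linear model $Y=X\beta_0+\varepsilon$, where $X=(x_1,\dots,x_n)^T$ is a nonrandom $n\times p_n$ matrix and $p_n$ grows with $n$. An M-estimator is a solution of
\begin{equation}\label{M}
\tilde\beta_n\in\arg\min_\beta\frac1n\sum_{i=1}^n\rho(y_i-x_i^T\beta),
\end{equation}
where $\rho$ is convex with right derivative $\varphi$, the score. The standard robust choices are Huber's loss, the quantile loss $\alpha x^++(1-\alpha)(-x)^+$, and its case $\alpha=1/2$, least absolute deviations (LAD). When $\beta_0$ is sparse, the local linear approximation of Zou and Li (2008) \cite{ZL} turns $\tilde\beta_n$ into the one-step estimator
\begin{equation}\label{LLA}
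\hat\beta_n\in\arg\min_\beta Q_n(\beta),\qquad
Q_n(\beta)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^T\beta)+\sum_{j=1}^{p_n}p'_{\lambda_n}(|\tilde\beta_{nj}|)|\beta_j| .
\end{equation}
Wang and Zhu (2018) \cite{WZ} proposed to treat all convex losses together in (\ref{LLA}), with $p_n=O(n^{1/2})$, and simulated LAD at $p_n=[2\sqrt n]$. Their normality statement requires the leverages of the relevant covariates to be $o(n^{-1/2})$, which keeps the number of these covariates below the order $\sqrt n$. We ask what the limit law is when this order is reached, and whether all losses still behave alike.

Let $h$ be the maximal leverage. For smooth scores, asymptotic normality of contrasts was proved by Huber (1973) \cite{Hu} when $hp_n^2\to0$ and by Yohai and Maronna (1979) \cite{YM} when $hp_n^{3/2}\to0$. Huber also saw that a bias can matter once $p_n$ has order $\sqrt n$. Portnoy (1985) \cite{Po} and Mammen (1989) \cite{Ma} went beyond this order for smooth scores, and Lei, Bickel and El Karoui (2018) \cite{LBE} reached $p_n\asymp n$ for smooth strongly convex losses on a class of designs. For scores with jumps, the general results of Welsh (1989) \cite{We}, Bai and Wu (1994) \cite{BW} and He and Shao (2000) \cite{HS} stay below the order $\sqrt n$. The second-order bias of regression quantiles in fixed dimension is studied in \cite{FGW}. The closest recent work concerns quantile regression on fixed-effects panel designs \cite{CW,CGWW}, where $p_n\asymp\sqrt n$ corresponds to comparable numbers of units and periods. Chiang and Wu \cite{CW} also give a non-Gaussian limit in a model with dependent errors.

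In this paper the design is arbitrary subject to $h=O(n^{-1/2})$. The errors are i.i.d.\ with a positive $C^2$ density, and the loss has linear tails and is differentiable or piecewise linear-quadratic. We show that the dividing line is not smoothness. It is whether $\varphi(\varepsilon_1)$ takes its values in a lattice, as in Esseen's (1945) \cite{Es} refinement of the central limit theorem. For example, take symmetric errors and
\[
\rho(x)=|x|+\vartheta\,(|x|-1)^+,\qquad \vartheta\ge0 .
\]
Then all contrasts are asymptotically normal on all such designs if and only if $\vartheta$ is irrational. For LAD with symmetric errors and an asymptotically unique minimizer, we identify every possible limit law.

The proof uses leave-one-out fits, as in \cite{EK,LBE}. We average the estimator over a small linear perturbation of the objective, which makes it stable enough for an integration by parts of Stein's type. The remainder is then described by a monotone function of one variable. An information inequality shows that this function is linear plus periodic, with every jump of a piecewise constant score as a period. The principle that slow entropy growth forces a random walk to be almost shift invariant is due to Kaimanovich and Vershik \cite{KV}.

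\section{Main results}

Let $h_i=x_i^T(X^TX)^{-1}x_i$ be the leverages. We use the following assumptions.

\medskip\noindent
$(A_1)$ The function $\rho$ is convex and not affine, and $\varphi$ is constant on $(-\infty,-K]$ and on $[K,\infty)$ for some $K$. Moreover $\rho$ is either differentiable, or piecewise linear-quadratic with finitely many pieces.

\noindent
$(A_2)$ The errors are i.i.d.\ with a positive, twice continuously differentiable density $f$, and $E\varphi(\varepsilon_1)=0$.

\noindent
$(A_3)$ The matrix $X$ has full column rank and $\max_ih_i=O(n^{-1/2})$.

\medskip
Condition $(A_1)$ covers the Huber, quantile and $\epsilon$-insensitive losses and their finite sums. It does not cover $|x|^q$ with $q>1$. Condition $(A_2)$ requires no moment of the errors. Since $\sum_ih_i=p_n$, condition $(A_3)$ implies $p_n=O(n^{1/2})$, and the two are equivalent when $\max_i h_i=O(p_n/n)$. Put
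\[
\sigma^2=E\varphi^2(\varepsilon_1),\quad \gamma=\int f\,d\varphi,\quad \gamma_1=\int f'\,d\varphi,\quad
\kappa=-\frac1{2\sigma}\Big\{\frac1\gamma\int f\,d(\varphi^2)+\frac{\sigma^2\gamma_1}{\gamma^2}\Big\}.
\]
If $\rho$ and $f$ are even, then $\kappa=0$. The \emph{span} $\Delta$ is the largest $d>0$ such that $\varphi(\varepsilon_1)$ lies almost surely in a translate of $d\mathbb Z$, and $\Delta=0$ if there is no such $d$. Thus $\Delta>0$ exactly when $\rho$ is piecewise linear and the jumps of $\varphi$ are commensurable. In that case $\Delta$ is their greatest common divisor.

For nonrandom $a=a_n\in\R^{p_n}\setminus\{0\}$ define
\[
T_n=\frac{\gamma\,a^T(\tilde\beta_n-\beta_0)}{\sigma\{a^T(X^TX)^{-1}a\}^{1/2}},\qquad
v_i=\frac{x_i^T(X^TX)^{-1}a}{\{a^T(X^TX)^{-1}a\}^{1/2}},\qquad
N_n=\frac1\sigma\sum_{i=1}^nv_i\varphi(\varepsilon_i).
\]
We have $\sum v_i^2=1$ and $v_i^2\le h_i$. Hence $N_n\dto N(0,1)$ and $\sum|v_i|h_i\le\sqrt n\max_ih_i$.

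\hd{Theorem 2.1 (Expansion at the critical dimension)}
If $(A_1)$--$(A_3)$ hold, then for every sequence of contrasts, uniformly over the minimizers in (\ref{M}),
\[
\Big|T_n-N_n-\kappa\sum_{i=1}^nv_ih_i\Big|\le\frac{\Delta}{2\sigma}\sum_{i=1}^n|v_i|h_i+o_P(1).
\]

\hd{Theorem 2.2 (Lattice dichotomy)}
Suppose that $(A_1)$ and $(A_2)$ hold.

(1) If $\Delta=0$, then $T_n-\kappa\sum_iv_ih_i\dto N(0,1)$ for all designs satisfying $(A_3)$ and all contrasts.

(2) If $\Delta>0$, then for each $c>0$ there are designs with $X^TX=nI$, $p_n\sim c\sqrt n$ and $\max_ih_i\sim p_n/n$ on which the minimizer is unique with probability tending to one and its first coordinate satisfies
\[
T_n\dto\tfrac12N(-r,1)+\tfrac12N(r,1),\qquad r=\frac{c\Delta}{2\sigma}.
\]

\hd{Remark 2.1}
The law in (2) has characteristic function $e^{-y^2/2}\cos ry$, which has zeros. By convergence of types, no deterministic centring and scaling gives a nondegenerate normal limit. The failure therefore cannot be repaired by subtracting a deterministic bias, and it occurs for LAD with Gaussian errors. Part (2) also shows that the constant $\Delta/(2\sigma)$ in Theorem 2.1 is best possible for every loss and error law considered.

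\medskip
For $c>0$, let $\mathcal D(c)$ be the class of sequences of full rank designs such that $\limsup\sqrt n\max_ih_i\le c$ and the minimizer in (\ref{M}) is unique with probability tending to one.

\hd{Theorem 2.3 (Limit laws of regression quantiles)}
Let $\rho$ be the quantile loss of level $\alpha$ and suppose that $(A_2)$ holds.

(1) On $\mathcal D(c)$, every subsequential limit law of $T_n-\kappa\sum_iv_ih_i$ has the form $N(0,1)*\mu$, where $\mu$ is a probability measure on $[-r,r]$ and $r=c/\{2\sqrt{\alpha(1-\alpha)}\}$.

(2) Let $\alpha=1/2$ and let $f$ be even. The set of subsequential limit laws of $T_n$, over $\mathcal D(c)$ and all contrasts, is exactly
\[
\{N(0,1)*\mu:\ \mu\text{ is a symmetric probability measure on }[-c,c]\}.
\]

\hd{Remark 2.2}
For lattice scores with several jumps, Theorems 2.1 and 2.2 give the exact maximal size of the remainder. We do not determine the whole set of limit laws in that case.

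\medskip
We return to (\ref{LLA}) with the SCAD penalty \cite{FL}. Its derivative $p_\lambda'$ equals $\lambda$ on $[0,\lambda]$ and vanishes on $[a_0\lambda,\infty)$, where $a_0>2$. Suppose that exactly the first $k_n\ge1$ coordinates of $\beta_0$ are nonzero, and let $X_{(1)}$ consist of the corresponding columns. An \emph{oracle estimator} is a minimizer of the loss in (\ref{M}) subject to $\beta_j=0$ for $j>k_n$.

\hd{Theorem 2.4 (Oracle property)}
Suppose that $(A_1)$--$(A_3)$ hold and the eigenvalues of $X^TX/n$ are bounded away from $0$ and $\infty$. Let $\lambda_n\ge n^{-1/2+\epsilon}$ for some $\epsilon>0$, and let $\min_{j\le k_n}|\beta_{0j}|\ge(a_0+1)\lambda_n$. Then, with probability tending to one, the minimizers in (\ref{LLA}) are exactly the oracle estimators. In particular Theorems 2.1, 2.2(1) and 2.3(1), with $X_{(1)}$ as the design, apply to the first $k_n$ coordinates of $\hat\beta_n$.

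\hd{Remark 2.3}
If the leverages of $X_{(1)}$ are $o(n^{-1/2})$, as in \cite{WZ}, both correction terms in Theorem 2.1 vanish. If they are $O(n^{-1/2})$, selection remains consistent, but normality on all designs holds only when $\Delta=0$. We use no result of \cite{WZ}. Its sparsity and normality theorems assume that the smallest eigenvalue of $X^TX/n$ exceeds the largest eigenvalue of a principal submatrix, which interlacing rules out.

\section{Proofs of main results}

After a linear change of parameter we may assume that $\beta_0=0$, $X^TX=I$ and $\|a\|=1$. We write $\theta$ for the parameter and $p=p_n$. Then $v=Xa$, $T_n=\gamma a^T\tilde\theta/\sigma$, $\|x_i\|^2=h_i\le h:=C_0n^{-1/2}$ and $p\le C_0n^{1/2}$. Put
\[
\xi_i=\varphi(\varepsilon_i),\qquad S=\sum_ix_i\xi_i,\qquad S_i=S-x_i\xi_i,\qquad z_i=x_i^TS_i/\gamma .
\]
Let $E_i$ denote integration over $\varepsilon_i$ alone. Let $J=[s_-,s_+]$, where $s_\pm=\varphi(\pm K)$, so that $s_-<0<s_+$. For all but countably many $s\in J$ there is a unique $\psi(s)$ with $s\in\partial\rho(\psi(s))$, and $|\psi(s)|\le K$. The map $\psi$ carries Lebesgue measure on $J$ to $d\varphi$. Hence $\nu(ds)=\gamma^{-1}f(\psi(s))\,ds$ is a probability measure on $J$, and
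\begin{equation}\label{kappa}
\sigma\kappa=-\int s\,\nu(ds)-\frac{\sigma^2\gamma_1}{2\gamma^2}.
\end{equation}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Constants may depend on $\rho,f,C_0$ and on the fixed numbers $t,q,\epsilon$ below. They are uniform in all other nonrandom parameters.

We need one standard inequality. Let $g_i$ be independent random functions with $g_i(0)=0$ and Lipschitz constants $\Lambda_i\le l_i$, where the $l_i$ are nonrandom. Let $G=\sup_{\|\theta\|\le r}|\sum_i(g_i-Eg_i)(x_i^T\theta)|$ and $V=\sup_{\|\theta\|\le r}\sum_il_i^2(x_i^T\theta)^2$. Then
\begin{equation}\label{tool}
EG\le4r\Big(\sum_ih_iE\Lambda_i^2\Big)^{1/2},\qquad P(G\ge EG+x)\le e^{-x^2/(CV)} .
\end{equation}
The first bound follows from symmetrization and contraction \cite[Theorem 4.12]{LT}. The second is the functional Hoeffding inequality \cite[Theorem 3.26]{Wa}. In particular, let $\|\alpha\|\le1$, let $\chi$ be bounded with $E\chi(\varepsilon_1)=0$, and let $k$ be $1$-Lipschitz with $k(0)=0$. Then
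\begin{equation}\label{tool2}
\sup_{\|\theta\|\le r}\Big|\sum_i\alpha_i\chi(\varepsilon_i)k(x_i^T\theta)\Big|\le Crn^{-1/4}\log n\qquad\text{w.o.p.}
\end{equation}

\hd{A modified objective.}
Let $\delta=n^{-0.24}$ and $\cl x=\max\{-\delta,\min(x,\delta)\}$. Define the convex functions
\[
\ell_i(u)=-\int_0^u\varphi(\varepsilon_i-\cl x)\,dx,\qquad
L^0(\theta)=\sum_i\Big\{\ell_i(x_i^T\theta)+\frac\gamma2\big(x_i^T\theta-\cl{x_i^T\theta}\big)^2\Big\},
\]
and $L(\theta)=L^0(\theta)+n^{-10}\|\theta\|^2/2$. On $\{\|X\theta\|_\infty\le\delta\}$ the function $L^0$ equals $\sum_i\rho(\varepsilon_i-x_i^T\theta)$ up to a constant. For $b\in\R^p$, which we call a tilt, let
\[
\Psi(b)=\max_\theta\{b^T\theta-L(\theta)\}.
\]
The maximizer is $\theta(b)=\nabla\Psi(b)$. Write $u_i=x_i^T\theta(b)$. The optimality condition provides $s_i\in\partial\rho(\varepsilon_i-\cl{u_i})$ with
\begin{equation}\label{foc}
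(\gamma+n^{-10})\theta(b)=b+S+\sum_ix_i\zeta_i,\qquad \zeta_i=s_i-\xi_i+\gamma\cl{u_i}.
\end{equation}
Here $|\zeta_i|\le O_i:=\varphi(\varepsilon_i+2\delta)-\varphi(\varepsilon_i-2\delta)+\gamma\delta$. The variables $O_i$ are bounded and $EO_i\le C\delta$.

For $s\in J$, the \emph{$(i,s)$-problem} is obtained by replacing $\ell_i(u)$ by $-su$ and $\xi_i$ by $s$. It does not involve $\varepsilon_i$. Let $U_i(s)$ be the value of $x_i^T\theta$ at its maximizer. This is the derivative in $s$ of a convex function, so $U_i$ is nondecreasing. Comparing optimality conditions gives $u_i=U_i(s_i)$. In particular,
\begin{equation}\label{tail}
u_i=U_i(s_\pm)\qquad\text{when }\pm\varepsilon_i>K+1 .
\end{equation}
Put
\[
R=\theta(b)-S/\gamma,\qquad D_i=\sup_{s\in J}|U_i(s)-z_i|,
\]
\[
w_i=U_i(s_+)-U_i(s_-),\qquad \bar w_i=\cl{U_i(s_+)}-\cl{U_i(s_-)}.
\]
Then
\begin{equation}\label{D}
D_i\le|x_i^TR|+w_i+Ch .
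\end{equation}

We only use tilts with $\|b\|\le2n^{0.1}$. By (\ref{foc}) and its analogues, all the maximizers above, and those of $b^T\theta-L^0(\theta)$, have norm at most $C\sqrt n$. The variables below are therefore bounded by powers of $n$. Complements of overwhelming events contribute $O(n^{-A})$ to their expectations, and we omit these terms.

\hd{Lemma 3.1}
There is an overwhelming event $\mathcal E$ on which $\max_i|x_i^TS|\le n^{-1/4}\log n$ and, for all $\|b\|\le2n^{0.1}$ and all $i$,
\[
\|\theta(b)\|\le Cn^{1/4},\qquad\|R\|\le Cn^{0.19},\qquad D_i+|u_i|\le Cn^{-0.06}.
\]

\hd{Proof.}
Hoeffding's inequality bounds $x_i^TS$, and (\ref{tool}) gives $\|S\|\le Cn^{1/4}$ w.o.p. We have
\[
L^0(\theta)+S^T\theta-\frac\gamma2\|\theta\|^2=\sum_ig_i(x_i^T\theta),\qquad
g_i(u)=\int_0^u\{\xi_i-\varphi(\varepsilon_i-\cl x)-\gamma\cl x\}\,dx .
\]
The function $g_i$ is $O_i$-Lipschitz. Since $E\varphi(\varepsilon_1+x)=\gamma x+O(x^2)$, also $|Eg_i(u)|\le C\delta u^2$. By (\ref{tool}), w.o.p.\ the sum is $O(n^{1/2}\delta^{1/2})=O(n^{0.38})$ on the ball $\|\theta\|\le C_1n^{1/4}$, for any fixed $C_1$. On this ball, passing to $L$ or to an $(i,s)$-problem changes the objective by $O(1)$.

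Each of the concave objectives is thus within $Cn^{0.38}$ of $(S+b)^T\theta-\gamma\|\theta\|^2/2$ on the ball. For large $C_1$, concavity puts its maximizer within $Cn^{0.19}$ of $(S+b)/\gamma$. The last bound follows from $\|x_i\|\le Cn^{-1/4}$. $\Box$

\hd{The averaged remainder.}
Fix a number $t$ with $0<|t|\le1$. For $\|b\|\le n^{0.1}$ and $|\tau|\le1$, a superscript $\tau$ refers to the tilt $b+\tau a$. Define
\[
Z=Z^{(t)}=\frac{\Psi(b+ta)-\Psi(b)}t-\frac{a^T(S+b)+t/2}\gamma .
\]
By (\ref{foc}),
\begin{equation}\label{Zint}
\gamma Z=\frac1t\int_0^t\sum_iv_i\zeta_i^\tau\,d\tau+O(n^{-9}).
\end{equation}
Let $\Theta(b)$ consist of $\theta(b)$ and all maximizers of $b^T\theta-L^0(\theta)$. Every $\theta\in\Theta(b)$ satisfies $b^T\theta-L(\theta)\ge\Psi(b)-Cn^{-9}$, and hence $\Psi(b\pm ta)\ge\Psi(b)\pm ta^T\theta-Cn^{-9}$. For $t>0$ this gives
\begin{equation}\label{sand}
Z^{(-t)}-\frac t{2\gamma}-Cn^{-9}\le a^T\theta-\frac{a^T(S+b)}\gamma\le Z^{(t)}+\frac t{2\gamma}+Cn^{-9}.
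\end{equation}

Let $Z_i(s)$ be $Z$ computed in the $(i,s)$-problem. We claim that
\begin{equation}\label{infl}
\sup_{s\in J}|Z-Z_i(s)|\le\omega_i:=C(|v_i|+D_i^0+D_i^t).
\end{equation}
Indeed, the two objectives differ by $k(x_i^T\theta)$, where $k(u)=-\ell_i(u)-su$ is $C$-Lipschitz. At tilt $b+\tau a$ the difference of their maxima lies between $k(U_i^\tau(s))$ and $k(u_i^\tau)$. It is therefore $k(z_i)+O(D_i^\tau)$, and the term $k(z_i)$ cancels between $\tau=t$ and $\tau=0$. This proves (\ref{infl}). Note that $\omega_i$ does not involve $\varepsilon_i$, and that $\omega_i\le Cn^{-0.06}$ on $\mathcal E$.

\hd{Lemma 3.2}
Let $q\ge0$ and $M=(1+|Z|)^q$. For $|\tau|\le1$ and nonrandom $\alpha_i\ge0$ with $\|\alpha\|\le1$,
\[
E\Big[M\sum_i\alpha_i(D_i^\tau+\omega_i)\Big]\le Cn^{0.19}EM,\qquad
E\Big[M\sum_i\alpha_i\bar w_i^\tau\Big]\le C\log n\;EM .
\]

\hd{Proof.}
Let $M_i=(1+|Z_i(0)|)^q$. On $\mathcal E$ we have $M_i\asymp M$ and $|M-M_i|\le CM\omega_i$. Take
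\[
\chi(x)=\frac{I(x>K+1)}{P(\varepsilon_1>K+1)}-\frac{I(x<-K-1)}{P(\varepsilon_1<-K-1)},
\]
and let $k(u)$ be either $u$ or $\cl u$. By (\ref{tail}),
\[
E[M_i\chi(\varepsilon_i)k(u_i^\tau)]=E[M_ie_i],\qquad e_i:=k(U_i^\tau(s_+))-k(U_i^\tau(s_-))\ge0 .
\]
Multiply by $\alpha_i$, sum, replace $M_i$ by $M$, and apply (\ref{tool2}) with $r=Cn^{1/4}$. This yields
\begin{equation}\label{wid}
E\Big[M\sum_i\alpha_ie_i\Big]\le C\log n\;EM+CE\Big[M\sum_i\alpha_i\omega_i|k(u_i^\tau)|\Big].
\end{equation}
Put $A=\sup_\tau E[M\sum\alpha_iD_i^\tau]$, so that $E[M\sum\alpha_i\omega_i]\le C(EM+A)$. Use (\ref{D}), the inequality $\sum\alpha_i|x_i^TR|\le\|R\|$, Lemma 3.1, and (\ref{wid}) with $k(u)=u$. We obtain
\[
A\le Cn^{0.19}EM+Cn^{-0.06}(EM+A),
\]
which proves the first bound for large $n$. The second follows from (\ref{wid}) with $k(u)=\cl u$, because $\delta n^{0.19}=n^{-0.05}$. $\Box$

\medskip
We now derive the two identities on which the proof rests. Let $\phi$ be locally Lipschitz with $|\phi(z)|+|\phi'(z)|\le C(1+|z|)^q$, and put $W=\phi(Z)$ and $W_i=\phi(Z_i(0))$. On $\mathcal E$ we have $|W-W_i|\,|\zeta_i^\tau|\le CM_i\omega_iO_i$, and $O_i$ is independent of $M_i\omega_i$. So (\ref{Zint}) and Lemma 3.2 give
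\begin{equation}\label{stein}
\gamma E[ZW]=\frac1t\int_0^t\sum_iv_iE[W_i\,E_i\zeta_i^\tau]\,d\tau+O(n^{-0.05})EM .
\end{equation}

To compute $E_i\zeta_i$, fix an $s$ for which $\psi(s)$ is unique. Since $U_i$ is nondecreasing, $s_i>s$ implies $\varepsilon_i\ge\psi(s)+\cl{U_i(s)}$, and $s_i\le s$ implies $\varepsilon_i\le\psi(s)+\cl{U_i(s)}$. With $F$ the distribution function of $\varepsilon_1$, it follows that
\[
E_i(s_i-\xi_i)=-\int_J\big\{F(\psi(s)+\cl{U_i(s)})-F(\psi(s))\big\}\,ds .
\]
On $\mathcal E$ we have $|z_i|\le\delta$, hence $|\cl{U_i(s)}^2-z_i^2|\le2\delta D_i$. Taylor's formula gives, on $\mathcal E$,
\begin{equation}\label{cond}
E_i\zeta_i=\gamma\Big\{E_i\cl{u_i}-\int\cl{U_i}\,d\nu\Big\}-\frac{\gamma_1}2z_i^2+O(\delta D_i+\delta^3).
\end{equation}

\hd{Lemma 3.3}
(1) For each $\epsilon>0$, unit vector $a$ and $\|b\|\le n^{0.1}$, w.o.p.
\[
\sup_{\theta\in\Theta(b)}|a^T\theta-a^Tb/\gamma|\le n^\epsilon .
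\]

(2) W.o.p.\ the minimizers in (\ref{M}) are exactly the minimizers of $L^0$, and they satisfy $\|X\theta\|_\infty\le\delta/2$.

(3) For each tilt with $\|b\|\le1$, w.o.p.\ $\max_i\sup_{s\in J}|U_i(s)|\le\delta/2$.

\hd{Proof.}
By (\ref{cond}), $|E_i\zeta_i|\le C(\bar w_i+\delta D_i+n^{-1/2}\log^2n)$ on $\mathcal E$. Take $\phi(z)=z^q$ in (\ref{stein}), with $q$ odd. Lemma 3.2 and $\sum|v_i|\le\sqrt n$ give
\[
EZ^{q+1}\le C\log^2n\;E(1+|Z|)^q .
\]
Hence $(EZ^{q+1})^{1/(q+1)}\le C\log^2n$ for every odd $q$. Part (1) follows from Markov's inequality, (\ref{sand}) with $t=1$, and Hoeffding's inequality for $a^TS$.

Apply (1) with $\epsilon=0.005$ and $a=x_i/\|x_i\|$ for each nonzero row. For $\|b\|\le1$ it shows that w.o.p.\ $\|X\theta\|_\infty\le\delta/2$ on $\Theta(b)$. The function $L^0$ and the original convex loss agree up to a constant on $\{\|X\theta\|_\infty\le\delta\}$, so (2) follows. Finally, (\ref{tail}) and independence give
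\[
P(|U_i(s_\pm)|>\delta/2)\le P(|u_i|>\delta/2)/P(\pm\varepsilon_1>K+1).
\]
Since $U_i$ is monotone, this proves (3). $\Box$

\medskip
From now on $b=0$, and $\phi=\phi_n:\R\to[0,1]$ is $1$-Lipschitz. We work at a tilt $\tau a$ with $|\tau|\le1$ and drop the superscript. By Lemma 3.3(3), w.o.p.\ the quantities $D_i$, $w_i$ and $|x_i^TR|$ are at most $\delta$, and $w_i=\bar w_i$. Lemma 3.2 with $q=0$ therefore gives, for weights as there,
\begin{equation}\label{small}
\sum_i\alpha_iE[\omega_i(D_i+|x_i^TR|+h)]\to0,\qquad
\sum_i\alpha_iE|u_i-U_i(\xi_i)|\to0 .
\end{equation}
For the second relation, note that $s_i$ and $\xi_i$ both lie in $[\varphi(\varepsilon_i-2\delta),\varphi(\varepsilon_i+2\delta)]$. The function $U_i\circ\varphi$ is nondecreasing, is constant on each side of $[-K,K]$, and has total variation $w_i$. Hence $E_i|U_i(s_i)-U_i(\xi_i)|\le C\delta w_i$.

Taking $\alpha_i=n^{-1/2}$ in Lemma 3.2 also gives $\sum Ew_i^2\le C\delta\sqrt n\log n$. By (\ref{D}),
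\begin{equation}\label{D2}
\sum_iE(D_i+h)^2\le Cn^{0.38}.
\end{equation}
The span enters in the next lemma.

\hd{Lemma 3.4}
For nonrandom $\alpha_i\ge0$ with $\|\alpha\|\le1$, let
\[
H_n(s)=\gamma\sum_i\alpha_iE\big[W_i\{U_i(s)-U_i(\xi_i)\}\big],\qquad m_n=\sum_i\alpha_ih_iEW_i .
\]
Then, uniformly in $\tau$, $\alpha$ and $\phi$,
\[
\Big|\int\{H_n(s)-m_ns\}\,\nu(ds)\Big|\le\frac\Delta2\,m_n+o(1).
\]

\hd{Proof.}
We allow $\tau$, $\alpha$ and $\phi$ to depend arbitrarily on $n$, which gives the uniformity. The function $H_n$ is nonrandom and nondecreasing, $EH_n(\xi_1)=0$, and $0\le m_n\le C_0$.

\emph{Step 1: values taken by the score.} Let $|\chi|\le2$ and $E\chi(\varepsilon_1)=0$. We have $\gamma(u_i-z_i)-h_i\xi_i=\gamma x_i^TR$, and $W_iz_i$ does not involve $\varepsilon_i$. By (\ref{small}),
\begin{align*}
E[\chi(\varepsilon_1)\{H_n(\xi_1)-m_n\xi_1\}]
&=\sum_i\alpha_iE\big[W_i\chi(\varepsilon_i)\{\gamma U_i(\xi_i)-\gamma z_i-h_i\xi_i\}\big]\\
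&=\gamma E\Big[W\sum_i\alpha_i\chi(\varepsilon_i)x_i^TR\Big]+o(1).
\end{align*}
The last expectation is $O(n^{-0.06}\log n)$ by (\ref{tool2}) and Lemma 3.1. Choosing for $\chi$ the centred sign of $H_n\circ\varphi-m_n\varphi$, we get
\begin{equation}\label{supp}
E|H_n(\xi_1)-m_n\xi_1|\to0 .
\end{equation}
Since $s_\pm$ are atoms of $\xi_1$, we have $H_n(s_\pm)-m_ns_\pm\to0$, and the $H_n$ are uniformly bounded.

By Helly's theorem we may pass to a subsequence along which $m_n\to m$ and $H_n\to H$ pointwise on $J$. Put $\pi(s)=H(s)-ms$. Then $\pi(\varphi(x))=0$ for almost every $x$, and $\pi(s_\pm)=0$. We shall show that
\begin{equation}\label{goal}
\pi=0\ \text{ on a dense subset of }J\text{ if }\Delta=0,\qquad
\pi=0\ \text{ on }J\cap(s_-+\Delta\mathbb Z)\text{ if }\Delta>0 .
\end{equation}
If $\rho$ is differentiable, $\varphi$ is continuous and (\ref{goal}) is already proved. In Steps 2 and 3 we suppose that $\rho$ is piecewise linear-quadratic.

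\emph{Step 2: almost invariance of $S_i$.} If $\varphi$ is a step function, let $\Omega$ be a union of nondegenerate compact intervals, one in the interior of each piece. Otherwise let $\Omega$ be one such interval inside a piece where $\varphi$ has positive slope. In both cases $\varphi'$ has a single value $c_*$ near $\Omega$. Set $\varepsilon_j^\circ=\varepsilon_j$ if $\varepsilon_j\notin\Omega$, and $\varepsilon_j^\circ=*$ otherwise. For large $n$ and $\varepsilon_j\in\Omega$,
\[
\ell_j(u)+\xi_ju=c_*\int_0^u\cl x\,dx .
\]
Thus the function $\ell_j(u)+\xi_ju$ is always determined by $\varepsilon_j^\circ$. Consequently the $(i,s)$-problem depends on $s$ and the errors only through the pair $(\varepsilon^\circ_{-i},\,S_i+sx_i)$.

Let $\mathcal N\sim N(0,n^{-28}I_p)$ be independent of the errors. For $s\in\R$, let $P_i^s$ be the law of $(\varepsilon_{-i}^\circ,\,S_i+sx_i+\mathcal N)$. The Hellinger distance $\{\int(\sqrt{dP}-\sqrt{dP'})^2\}^{1/2}$ between $P_i^s$ and $P_i^{s+g}$ does not depend on $s$. Call it $d_i(g)$.

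Given $\varepsilon^\circ$, the $\xi_j$ are independent and $S$ has covariance at most $CI_p$. The chain rule for mutual information and the Gaussian maximum entropy bound give
\begin{equation}\label{info}
\sum_iI(\xi_i;S+\mathcal N\mid\varepsilon^\circ)\le I(\xi_1,\dots,\xi_n;S+\mathcal N\mid\varepsilon^\circ)\le\frac p2\log(1+Cn^{28}).
\end{equation}
Let $\xi^*$ and $\xi^{**}$ be independent, with the law of $\xi_1$ given $\varepsilon_1\in\Omega$. The $i$th term on the left of (\ref{info}) equals $P(\varepsilon_1\in\Omega)\,E\,\mathrm{KL}(P_i^{\xi^*}\|\bar P_i)$, where $\bar P_i=EP_i^{\xi^*}$. Relative entropy dominates squared Hellinger distance. By the triangle inequality, $\sum_iEd_i(\xi^*-\xi^{**})^2\le C\sqrt n\log n$. We deduce that
\begin{equation}\label{hell}
\sum_id_i(g)^2\le C\sqrt n\log n
\end{equation}
for the following \emph{admissible} values of $g$.
\begin{itemize}
\item If $\varphi$ is a step function, $g$ may be any of its jumps, since these are atoms of $\xi^*-\xi^{**}$.
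\item Otherwise $\xi^*-\xi^{**}$ has a density bounded below on some interval $[-2g_0,2g_0]$, and $g$ may be any number in $[0,g_0]$. To see this, average $d_i(g)^2\le2d_i(y)^2+2d_i(g-y)^2$ over $|y|\le g_0$.
\end{itemize}

\emph{Step 3: periodicity.} Let $g$ be admissible and let $s,s+g\in J$. By (\ref{D2}), (\ref{hell}) and the Cauchy--Schwarz inequality, the numbers $\eta_i=d_i(g)\{E(D_i+h)^2\}^{1/2}$ have sum $O(n^{0.44}\sqrt{\log n})$. Hence $B=\{i:\eta_i>n^{-0.53}\}$ has $o(n)$ elements.

The contribution of $B$ to $m_n$ is at most $h|B|^{1/2}\to0$. By Step 1 applied to the weights $\alpha_iI(i\in B)$, its contribution to $H_n$ tends to zero uniformly on $J$. We may therefore assume that $\alpha_i=0$ on $B$.

By Step 2 there is a function $\Gamma_i$, not depending on $s$, such that
\[
\phi(Z_i(s))\{\gamma U_i(s)-x_i^T(S_i+sx_i)\}=\Gamma_i(\varepsilon_{-i}^\circ,S_i+sx_i).
\]
For $s\in J$ the expression in braces is at most $C(D_i+h)$ in absolute value. By (\ref{infl}) and (\ref{small}),
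\[
H_n(s)-m_ns=\sum_i\alpha_iE\Gamma_i(\varepsilon_{-i}^\circ,S_i+sx_i)+c_n+o(1),
\]
where $c_n$ does not depend on $s$.

The same optimization problem defines $\Gamma_i$ for any second argument in $\R^p$. By strong convexity its maximizers are $n^{10}$-Lipschitz in that argument. So adding $\mathcal N$ changes $\Gamma_i$ by at most $Cn^{11}\|\mathcal N\|$, which is $O(n^{-2})$ in $L^2$. The Cauchy--Schwarz inequality gives
\[
\Big|\int\Gamma_i\,d(P_i^{s+g}-P_i^s)\Big|\le d_i(g)\big(\|\Gamma_i\|_{L^2(P_i^{s+g})}+\|\Gamma_i\|_{L^2(P_i^s)}\big)\le C\eta_i .
\]
As $\sum\alpha_i\eta_i\le n^{-0.03}$, we conclude that $\pi(s+g)=\pi(s)$.

If all $g\in[0,g_0]$ are admissible, then $\pi\equiv\pi(s_-)=0$. Otherwise let $g_1,\dots,g_l$ be the jumps of $\varphi$. Their sum is the length of $J$. We argue as Fine and Wilf \cite{FW} do. Extend $\pi$ to $\R$ with period $g_1$. For $j\ge2$, the function $\pi(\cdot+g_j)-\pi$ has period $g_1$ and vanishes on $[s_-,s_+-g_j]$, an interval of length at least $g_1$. It therefore vanishes everywhere. Thus $\pi=0$ on $s_-+\sum_jg_j\mathbb Z$, which proves (\ref{goal}).

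\emph{Step 4: conclusion.} If $\Delta=0$, then (\ref{goal}) and the monotonicity of $H$ give $\pi\equiv0$. If $\Delta>0$, the lattice divides $J$ into intervals of length $\Delta$, and the density of $\nu$ is constant on each of them. On such an interval $[s,s+\Delta]$ we have $ms\le H\le m(s+\Delta)$, so the average of $\pi$ lies in $[-m\Delta/2,m\Delta/2]$. In both cases $|\int\pi\,d\nu|\le m\Delta/2$. Bounded convergence finishes the proof. $\Box$

\hd{The proof of Theorem 2.1:}
We evaluate the sum in (\ref{stein}) by means of (\ref{cond}). By Lemma 3.2, the error term in (\ref{cond}) contributes $O(\delta n^{0.19}+\delta^3\sqrt n)=o(1)$.

For the term in $z_i^2$, replacing $W_i$ by $W$ and $z_i$ by $x_i^TS/\gamma$ costs $O(\delta^2n^{0.19}+\delta h\sqrt n)=o(1)$. The quadratic form $\sum_iv_i(x_i^TS)^2$ in the bounded independent variables $\xi_j$ has mean $\sigma^2\sum v_ih_i$. Its variance is at most
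\[
C\sum_{i,j}v_iv_j(x_i^Tx_j)^2\le C\sum_iv_i^2h_i\to0 .
\]
This term therefore contributes $-\gamma_1\sigma^2(2\gamma^2)^{-1}EW\sum v_ih_i+o(1)$.

In the term in braces, Lemma 3.3(3) lets us drop $\cl\cdot$, and (\ref{small}) lets us replace $u_i$ by $U_i(\xi_i)$. Its contribution is then $-\int(H_n^+-H_n^-)\,d\nu+o(1)$, where $H_n^\pm$ is the function of Lemma 3.4 for the weights $\alpha_i=\max(\pm v_i,0)$. Also $\sum|v_i|h_i|EW_i-EW|\le Chn^{0.19}\to0$.

Combining these facts with Lemma 3.4 and (\ref{kappa}), we obtain
\[
|E[(Z-B_n)\phi(Z)]|\le r_nE\phi(Z)+o(1),
\]
where
\[
B_n=\frac{\sigma\kappa}\gamma\sum_iv_ih_i,\qquad r_n=\frac\Delta{2\gamma}\sum_i|v_i|h_i .
\]
Take $\phi(z)=\min\{1,(z-B_n-r_n)^+\}$. The nonnegative variable $(Z-B_n-r_n)\phi(Z)$ then has mean $o(1)$, so $Z\le B_n+r_n+o_P(1)$. In the same way $Z\ge B_n-r_n-o_P(1)$. These bounds hold for each fixed $t\ne0$ in $[-1,1]$. By (\ref{sand}) and Lemma 3.3(2), all minimizers $\tilde\theta$ in (\ref{M}) satisfy
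\[
|a^T\tilde\theta-a^TS/\gamma-B_n|\le r_n+t/(2\gamma)+o_P(1)
\]
for each $t\in(0,1]$. Let $t\downarrow0$ and multiply by $\gamma/\sigma$. $\Box$

\hd{The proof of Theorem 2.2:}
Part (1) is immediate from Theorem 2.1. For (2) we build a design on which the loss is flat in many directions, and let a few observations break all the ties together.

Let $m=2\lceil\sqrt n/(2c)\rceil$ and $p=\lfloor n/m\rfloor-1$, so that $p/m\to c^2$. Form $p$ cells of $m$ observations. In cell $l$, half of the rows equal the $l$th coordinate vector and half equal its negative. The remaining $N=n-pm\ge m$ observations have rows $\eta(c_{j1},\dots,c_{jp})$ and scores $\xi_j'$, for $0\le j<N$. The numbers $c_{jl}$ and $\eta$ are chosen below.

First take $\eta=0$. The loss is, up to a constant, a sum $\sum_lL_l(\beta_l)$ of i.i.d.\ piecewise linear convex functions. Let $[\beta_l^-,\beta_l^+]$ be the set of minimizers of $L_l$, and put $A_l=m(\beta_l^+-\beta_l^-)$. For $a=(1,\dots,1)^T$ we have $\sum v_ih_i=0$ and $\sum|v_i|h_i=\sqrt{p/m}\to c$. Let $T_n^\pm$ be the values of $T_n$ at the two minimizers $\beta^\pm$. Theorem 2.1 gives
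\begin{equation}\label{ends}
|T_n^\pm-N_n|\le r+o_P(1),\qquad\text{while}\qquad
T_n^+-T_n^-=\frac\gamma\sigma\sqrt{\frac pm}\cdot\frac1p\sum_lA_l .
\end{equation}
Hence $p^{-1}\sum A_l\le\Delta/\gamma+o_P(1)$.

We prove the matching lower bound. For fixed $\beta$, the variable $-L_1'(\beta)$ is a sum of $m/2$ independent copies of $\varphi(\varepsilon_1-\beta)-\varphi(\varepsilon_2+\beta)$. As $\beta\to0$, these have mean $-2\gamma\beta+O(\beta^2)$ and variance $2\sigma^2+o(1)$. Their values form a fixed finite set which contains $0$ and generates $\Delta\mathbb Z$, and each value has probability bounded away from zero. Their characteristic functions are thus bounded in modulus by $e^{-x^2/C}$ for $|x|\le\pi/\Delta$. Fourier inversion gives the local limit
\[
\sqrt m\,P\{L_1'(y/\sqrt m)=0\}\to\frac\Delta{\sigma\sqrt{2\pi}}\,e^{-\gamma^2y^2/(2\sigma^2)},\qquad y\in\R .
\]
Let $A_1''$ be $m$ times the length of $[\beta_1^-,\beta_1^+]\cap[-1,1]$. By Fubini's theorem and Fatou's lemma, $\liminf EA_1''\ge\Delta/\gamma$.

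W.o.p.\ every open subinterval of $[-1,1]$ of length $m^{-1}\log^2m$ contains a kink of $L_1$. Therefore $A_l'=\min(A_l,\log^2m)$ also satisfies $\liminf EA_1'\ge\Delta/\gamma$. The average $p^{-1}\sum A_l'$ has variance tending to zero. Comparing with the upper bound, we get $EA_1'\to\Delta/\gamma$ and $p^{-1}\sum(A_l-A_l')=o_P(1)$.

Now (\ref{ends}) forces $T_n^\pm=N_n\pm r+o_P(1)$. Let $\varsigma_l\in\{-1,1\}$ be signs independent of the errors in the cells. By Chebyshev's inequality, $p^{-1}\sum(A_l-\Delta/\gamma)\varsigma_l=o_P(1)$. So the minimizer which takes the endpoint $\beta_l^\pm$ according to $\varsigma_l$ satisfies
\begin{equation}\label{signs}
T_n=N_n+\frac rp\sum_l\varsigma_l+o_P(1),
\end{equation}
with $N_n$ independent of the signs.

Next fix $n$ and let $\eta\downarrow0$. Almost surely, for small $\eta$, the last $N$ observations add a constant and the linear function $-\eta\sum_l\beta_l\sum_jc_{jl}\xi_j'$ to the loss, in a fixed neighbourhood of the box of minimizers. Suppose that no sum $\sum_jc_{jl}\xi_j'$ vanishes. As each $L_l$ is piecewise linear, for small $\eta$ the minimizer is unique. It is the vertex of the box given by
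\[
\varsigma_l=\sgn\sum_jc_{jl}\xi_j' .
\]
Choose $\eta=\eta_n>0$ so small that this implication fails with probability at most $1/n$, and that $\max_ih_i$ and $a^T(X^TX)^{-1}a$ change by factors $1+o(1)$.

Take all $c_{jl}=1$. Then all the signs equal $\sgn\sum_j\xi_j'$, which converges in law to a fair sign, and (\ref{signs}) gives the stated limit. A linear change of parameter makes $X^TX=nI$ and turns the contrast into a positive multiple of the first coordinate. It changes neither $T_n$ nor the leverages. $\Box$

\hd{The proof of Theorem 2.3:}
Here $\Delta=1$, $\sigma^2=\alpha(1-\alpha)$ and $\gamma=f(0)$. For (1) we use the argument of H\'ajek's convolution theorem \cite{Ha} in a censored experiment. The function $L^0$ depends on the errors only through $\cl{\varepsilon_1},\dots,\cl{\varepsilon_n}$. Let $\theta^*$ be its minimizer of least norm, and put $T_n^*=\gamma a^T\theta^*/\sigma-\kappa\sum v_ih_i$.

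Replace each $\varepsilon_i$ by $\varepsilon_i+x\sigma v_i/\gamma$, where $x\in\R$ is fixed. The unique minimizer in (\ref{M}) becomes $\tilde\theta+x\sigma a/\gamma$. By Lemma 3.3(2), with probability tending to one its fitted values remain in $(-\delta,\delta)$. It is then the unique minimizer of the new $L^0$, so $T_n^*$ is shifted by $x$.

The likelihood ratio of the shifted $\cl{\varepsilon_i}$ to the original one is $1+xv_i(\xi_i/\sigma+e_{ni})$. Here the $e_{ni}$ are centred and uniformly bounded, with $\max_iEe_{ni}^2\to0$. This follows by expanding $F$ at the two atoms $\pm\delta$, since $(-\delta,\delta)$ has probability $O(\delta)$ and $f'/f$ is bounded near it. The log likelihood ratio of the censored sample is therefore $xN_n-x^2/2+o_P(1)$.

Let $(T,N)$ be a subsequential limit of $(T_n^*,N_n)$. Theorem 2.1 gives tightness and $|T-N|\le r$. By Le Cam's third lemma,
\[
Ee^{iyT+xN-x^2/2}=e^{iyx}Ee^{iyT},\qquad x,y\in\R .
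\]
Both sides are entire functions of $x$. At $x=-iy$ the identity reads $Ee^{iyT}=e^{-y^2/2}Ee^{iy(T-N)}$. This proves (1), with $\mu$ the law of $T-N$.

In (2) we have $\kappa=0$ and $r=c$. Changing $\varepsilon$ to $-\varepsilon$ shows that the limit law is symmetric, and hence so is $\mu$.

Conversely, let $\mu$ be symmetric on $[-c,c]$, with quantile function $\mu^{-1}$. Choose a distribution function $\Pi$ of a law on $[-1,1]$ such that $c\{2\Pi(y)-1\}=\mu^{-1}((y+1)/2)$ for almost all $y\in(-1,1)$. Choose irrational numbers $y_{n1},\dots,y_{np}$ whose empirical distributions converge weakly to $\Pi$.

In the preceding construction the variables $e_j=2\xi_j'$ are fair signs. Take $c_{0l}=-y_{nl}$, and $c_{jl}=2^{-j}$ for $j\ge1$. Then no tie occurs, and
\[
\varsigma_l=e_0\sgn(V_n-y_{nl}),\qquad V_n=e_0\sum_{1\le j<N}2^{-j}e_j .
\]
The variable $V_n$ is independent of $e_0$ and converges in law to a uniform variable $V$ on $[-1,1]$. Thus $cp^{-1}\sum\varsigma_l$ converges in law to $e_0\,c\{2\Pi(V)-1\}$, whose law is $\mu$. Now (\ref{signs}) gives $T_n\dto N(0,1)*\mu$. $\Box$

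\hd{The proof of Theorem 2.4:}
We check the optimality conditions at the oracle estimator, as in \cite{FXZ}. We may assume that $\epsilon<0.1$. By Lemma 3.3 and the eigenvalue bounds, w.o.p.\ $\|\tilde\beta_n-\beta_0\|_\infty\le Cn^{-1/2+\epsilon/2}<\lambda_n$. The weights in (\ref{LLA}) are then $0$ for $j\le k_n$ and $\lambda_n$ for $j>k_n$.

Let $\beta^o$ be an oracle estimator. Choose $s_i^o\in\partial\rho(y_i-x_i^T\beta^o)$ with $X_{(1)}^Ts^o=0$. Deleting columns does not increase leverages, so Lemma 3.3 applies to every submodel. Fix $j>k_n$, and orthonormalize the submodel $(X_{(1)},X_j)$, where $X_j$ is the $j$th column. Let $a$ be a unit parameter vector whose fitted vector $v$ is orthogonal to the columns of $X_{(1)}$.

The parameter $\theta^o$ representing $\beta^o-\beta_0$ has $a^T\theta^o=0$. By Lemma 3.3(2) for $X_{(1)}$, w.o.p.\ its fitted values lie in $(-\delta,\delta)$, so $-(v^Ts^o)a\in\partial L^0(\theta^o)$. Let $\theta_\pm$ maximize $\pm n^{\epsilon/2}a^T\theta-L^0(\theta)$. By Lemma 3.3(1), w.o.p.\ $\pm a^T\theta_\pm>0$. Monotonicity of $\partial L^0$ gives
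\[
(\pm n^{\epsilon/2}+v^Ts^o)\,a^T\theta_\pm\ge0,
\]
and hence $|v^Ts^o|\le n^{\epsilon/2}$.

It follows that w.o.p.\ $|X_j^Ts^o|\le\|X_j\|n^{\epsilon/2}<n\lambda_n$ for all $j>k_n$. By convexity,
\[
Q_n(\beta)\ge Q_n(\beta^o)+\sum_{j>k_n}\big(\lambda_n-n^{-1}|X_j^Ts^o|\big)|\beta_j| .
\]
So every minimizer of $Q_n$ vanishes outside the first $k_n$ coordinates. On that subspace $Q_n$ is the unpenalized loss. $\Box$

\section{Numerical results}

The figures in this section are computed from the limit laws; no simulation is involved. Consider LAD with a symmetric error density satisfying $(A_2)$. The function $x\mapsto\Phi(z-x)-\Phi(-z-x)$ decreases in $|x|$, where $\Phi$ is the standard normal distribution function. By Theorem 2.3, the smallest limiting coverage of the interval $\{|T_n|\le z\}$ over $\mathcal D(c)$ is exactly
\[
\Phi(z-c)-\Phi(-z-c).
\]
Table 1 gives this value for $z=1.96$, and the smallest $z$ that guarantees limiting coverage $0.95$.

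\begin{table}[h]\centering
\caption{Worst case for LAD when $\max_ih_i\le(c+o(1))/\sqrt n$.}
\begin{tabular}{lccc}\hline
$c$&0.5&1&2\\\hline
Coverage of the nominal 95\% interval&0.921&0.830&0.484\\
Critical value needed&2.181&2.646&3.645\\\hline
\end{tabular}
\end{table}

The column $c=2$ corresponds to the dimension $[2\sqrt n]$ used in \cite{WZ}, with all covariates kept in the model and the least favourable balanced design. For a given design and contrast, Theorem 2.1 allows $c$ to be replaced by the computable number $\sum_i|v_i|h_i$. For an even loss satisfying $(A_1)$ with $\Delta=0$, such as Huber's loss or $|x|+\sqrt2\,(|x|-1)^+$, the limiting coverage is $0.95$ for every $c$.

\end{document}
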